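\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\SA}{|\Scal||\Acal|}
\newcommand{\Cen}{\mathsf{C}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\eps}{\varepsilon}
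\newcommand{\er}{\varepsilon_{\mathrm{real}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Optimal rates for model-free entropy-regularized\\ inverse reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse reinforcement learning (IRL) seeks a reward that explains the behavior of an expert. We give a model-free single-loop algorithm for entropy-regularized IRL that pairs soft policy iteration with a damped Newton step on the reward. Suppose that the expert is $\er$-optimal for some reward in a linear class. With high probability, the algorithm returns a reward for which the expert is $(\er+\eps)$-optimal, using $\Ot(1/\eps+\er/\eps^2)$ expert trajectories and samples from a generative model. For a realizable expert, this improves the known $\Ocal(1/\eps^2)$ bound to $\Ot(1/\eps)$. The cost of matching the expert policy in total variation drops from $\Ocal(1/\eps^4)$ to $\Ot(1/\eps^2)$. The reward guarantee involves no distribution mismatch coefficient, curvature assumption, or reward penalty. We prove that its dependence on $\eps$ and $\er$ is optimal up to logarithms, and that every method that reduces the demonstrations to their feature expectation needs $\Omega(1/\eps^2)$ samples.
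\end{abstract}

\section{Introduction}
In inverse reinforcement learning (IRL), we watch an expert act in a Markov decision process (MDP) and look for a reward under which this behavior is optimal \cite{Rust,NgRussell}. Such a reward describes the task itself, so it can be inspected and reused. A standard formulation is a game in which one player chooses a reward that makes the expert look good and the other chooses a policy that competes with the expert \cite{Syed}. Entropy regularization makes the best response of the second player unique \cite{Ziebart}.

When the dynamics can only be sampled, the main cost of solving this game is the number of samples. For the forward problem, entropy regularization lowers this cost from order $1/\eps^2$ to order $1/\eps$ \cite{Lan,Tiapkin}. The inverse problem has an additional difficulty. Some changes of the reward barely move the optimal policy, so the objective can be almost flat in some directions. Meanwhile, random transitions put noise of constant size into the usual gradient estimate in those same directions. We show that the fast rate can nevertheless be attained, however flat the objective is.

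\subsection{Related work}
Our starting point is the work of Renard, Schlaginhaufen, Ni, and Kamgarpour \cite{Renard}, whose setting we adopt. Following the stationarity guarantees of \cite{Zeng}, they combine stochastic soft policy iteration with projected gradient descent. Under a bounded distribution mismatch coefficient, their main theorem gives a reward for which the expert is $(\er+\eps)$-optimal in expectation after $\Ocal(1/\eps^2)$ iterations. Each iteration samples from every state-action pair. They deduce an $\Ocal(1/\eps^4)$ bound for the policy in total variation and leave high-probability guarantees open.

Two kinds of fast rates have appeared since. For finite horizons and general state spaces, the authors of \cite{SK} show that the exact minimizer of the empirical min-max loss has excess risk $\Ocal(d_\star/N)$ with $N$ demonstrations. This estimator uses the true dynamics. Moreover, both the effective dimension $d_\star$ and the sample size at which the bound starts to hold depend on the inverse Hessian of the loss, and they are unbounded over problems of a fixed size. The extension to several environments in \cite{Villin} has the same dependence. The authors of \cite{SK} also analyze maximum likelihood estimation, but point out that it is nonconvex under stochastic dynamics and that its tractability is unclear. The authors of \cite{Zhou} obtain a model-free $\Ot(1/\eps)$ bound, with online exploration and function approximation, for a game with an added quadratic reward penalty. Their bound is inversely proportional to the penalty weight, so making the bias of the penalty smaller than $\eps$ leads back to $\Ot(1/\eps^2)$.

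We use several existing ideas. Alternating one policy iteration step with a likelihood-based reward step is the principle of nested pseudo-likelihood estimation \cite{AM}. Simulating discounted feature sums, now called successor features \cite{Barreto}, goes back to \cite{Hotz}. Our reward step is a contracting-domain Newton step \cite{DN}, and linear convergence of Newton methods without strong convexity is studied in \cite{KSJ}. Local quadratic convergence of soft policy iteration is shown in \cite{Cen}. Finally, the formula for the Hessian in terms of feature advantages, and the fact that the min-max loss and the negative log-likelihood differ by zero-mean transition noise, can be found in \cite{SK,Villin}.

\subsection{Contributions}
Fix the discount factor and the regularization parameter, and let $d$ be the dimension of the reward class. We give a model-free single-loop algorithm that, with high probability, finds a reward for which the expert is $(\er+\eps)$-optimal from
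\[
\Ot\Big(\frac{d}{\eps}+\frac{\er}{\eps^2}\Big)\ \text{expert trajectories}\qquad\text{and}\qquad
\Ot\Big(\frac{\SA}{\eps}+\frac{\er}{\eps^2}\Big)\ \text{MDP samples}
\]
(Theorem~\ref{thm:main}). The bound is uniform over dynamics, initial distributions, bounded features, and experts. To our knowledge, it is the first such bound below order $1/\eps^2$ for the unpenalized problem with unknown dynamics. It gives an $\Ot(1/\eps^2)$ bound for the policy in total variation (Corollary~\ref{cor:policy}). We also prove a lower bound for each of the three terms above (Theorem~\ref{thm:lower}). Lastly, no sharper analysis of the algorithm of \cite{Renard}, or of the empirical min-max estimator, can give our rate (Proposition~\ref{prop:barrier}).

\section{Background}
\subsection{Notation}
We write $\Hcal$ for the Shannon entropy, $\KL$ for the Kullback--Leibler divergence, and $\norm{\cdot}_{\rm TV}=\frac12\norm{\cdot}_1$. For a scalar or vector valued function on a finite set, $\norm{f}_\infty$ is its largest absolute entry, and $\ip{\mu}{f}:=\sum_x\mu(x)f(x)$. A variable $G\sim\operatorname{Geom}(1-\gamma)$ satisfies $\Pr(G\ge h)=\gamma^h$ for $h=0,1,\dots$. The letter $c$ denotes positive universal constants that may change between occurrences, and $\Ot$ hides logarithmic factors.

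\subsection{Markov decision processes}
The MDP has finite state and action spaces $\Scal$ and $\Acal$, transition kernel $P$, initial distribution $\nu_0$, discount factor $\gamma\in(0,1)$, and regularization parameter $\tau>0$. We set $\Lambda:=1/(1-\gamma)$. Rewards have the form $r_w=\ip{w}{\phi}$ for known features $\phi:\Scal\times\Acal\to\R^k$. Policies are stationary and Markov, and a policy is \emph{positive} if all its action probabilities are nonzero. The value functions are
\[
V^\pi_w(s):=\E_\pi\Big[\sum_{h\ge0}\gamma^h\big(r_w(s_h,a_h)+\tau\Hcal(\pi(\cdot|s_h))\big)\,\Big|\,s_0=s\Big],\qquad Q^\pi_w:=r_w+\gamma PV^\pi_w,
\]
and the objective is $J^\pi_w:=\ip{\nu_0}{V^\pi_w}$. A star marks optimal values. The policy $\pi^*_w=\exp((Q^*_w-V^*_w)/\tau)$ is optimal from every state \cite{Geist}. We denote by $P_\pi$ the state transition matrix under $\pi$, and by $\nu^\pi(s):=(1-\gamma)\sum_h\gamma^h\Pr_\pi(s_h=s)$ and $\mu^\pi(s,a):=\nu^\pi(s)\pi(a|s)$ the occupancy measures. We will use
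\begin{gather*}
\norm{f}_\pi^2:=\Lambda\,\E_{\mu^\pi}[f^2],\qquad
K(\pi'\|\pi):=\Lambda\,\E_{s\sim\nu^{\pi'}}\KL(\pi'(\cdot|s)\|\pi(\cdot|s)),\\
(\Cen_\pi f)(s,a):=f(s,a)-\sum_{a'}\pi(a'|s)f(s,a').
\end{gather*}
The centering $\Cen_\pi$ sends functions of the state to zero and does not increase $\norm{\cdot}_\pi$. The advantage of a positive policy is $A^\pi_w:=Q^\pi_w-\tau\log\pi-V^\pi_w=\Cen_\pi(Q^\pi_w-\tau\log\pi)$. It vanishes for $\pi=\pi^*_w$.

Let $\sigma^\pi:=\E_\pi[\sum_h\gamma^h\phi(s_h,a_h)]$ be the feature expectation. The successor features $\Psi^\pi(s,a)$ are the same expectation started from $(s_0,a_0)=(s,a)$, and the feature advantages are $\psi^\pi:=\Cen_\pi\Psi^\pi$. Then
\begin{equation}\label{eq:affine}
Q^\pi_w=Q^\pi_0+\ip{w}{\Psi^\pi},\qquad A^\pi_{w+u}=A^\pi_w+\ip{u}{\psi^\pi}.
\end{equation}

\subsection{Problem statement}
We are given a set $\Dcal^E$ of $N$ independent trajectories $(s^i_h,a^i_h)_{h=0}^{H-1}$ of an unknown policy $\pi^E$. We also have a generative model, which returns a sample of $\nu_0$, or of $P(\cdot|s,a)$ for a pair of our choice. With $W:=\{w\in\R^k:\norm{w}_1\le1\}$, the problem is
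\begin{equation}\label{eq:irl}\tag{IRL}
\min_{w\in W}F(w),\qquad F(w):=J^*_w-J^{\pi^E}_w.
\end{equation}
Let $w^*$ be a minimizer. Let $d$ be the dimension of $\{r_w:w\in\R^k\}$, so that $1\le d\le\min\{k,\SA\}$ for $\phi\neq0$. Dividing $\phi$ and $\tau$ by a common factor only rescales $F$. We therefore assume without loss of generality that
\[
\norm{\phi}_\infty\le1,\qquad\tau\le1,\qquad\tau\log|\Acal|\le1.
\]
In particular, $\norm{\psi^\pi}_\infty\le2\Lambda$.

For any policy $\pi$, put $g^\pi:=\sigma^\pi-\sigma^{\pi^E}$ and $D(\pi,w):=J^*_w-J^\pi_w\ge0$. Since $F(w)-D(\pi,w)$ is affine in $w$ with slope $g^\pi$,
\begin{equation}\label{eq:expand}
F(w')-F(w)=\ip{g^\pi}{w'-w}+D(\pi,w')-D(\pi,w).
\end{equation}

\section{Proposed algorithm}
We first describe the two updates with exact quantities.

\paragraph{Policy update} We take one soft policy iteration step for the \emph{new} reward,
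\[
\pi^{t+1}(\cdot|s)\propto\exp\big(Q^{\pi^t}_{w^{t+1}}(s,\cdot)/\tau\big).
\]
By \eqref{eq:affine}, a single evaluation of $\pi^t$ provides its values for all rewards.

\paragraph{Reward update} For a step size $\eta\in(0,1)$, we set $w^{t+1}=w^t+u^t$, where
\[
u^t\in\operatorname*{arg\,min}_{u\in\eta(W-w^t)}\ \ip{g^{\pi^t}}{u}+100\,q^{\pi^t}(u),\qquad q^\pi(u):=\frac1\tau\norm{\ip{u}{\psi^\pi}}_\pi^2 .
\]
This is a convex quadratic program over an $\ell_1$-ball in $\R^k$. It keeps $w^{t+1}\in W$ and $\norm{u^t}_1\le2\eta$. The form $q^\pi$ may be degenerate, and ties are broken by any fixed rule.

\subsection{Sampling scheme}
A \emph{rollout} of $\pi$ from $(s_0,a_0)$ draws $G\sim\operatorname{Geom}(1-\gamma)$, follows $\pi$ for $G$ steps, and returns
\[
X:=\sum_{h=0}^G\phi(s_h,a_h),\qquad Y:=\tau\sum_{h=1}^G\Hcal(\pi(\cdot|s_h)).
\]
These have means $\Psi^\pi(s_0,a_0)$ and $Q^\pi_0(s_0,a_0)$. All rollouts use fresh randomness.

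\paragraph{State-action value estimation} We run $B$ rollouts from each pair $(s,a)$ and let $\hat\Psi(s,a)$ and $\hat Q_0(s,a)$ be the averages of $X$ and $Y$. We set $\hat Q_w:=\hat Q_0+\ip{w}{\hat\Psi}$ and $\hat\psi:=\Cen_\pi\hat\Psi$.

\paragraph{Curvature estimation} We run $m$ rollouts from $s_0\sim\nu_0$, $a_0\sim\pi(\cdot|s_0)$. Their final pairs $(s^j,a^j)$ have law $\mu^\pi$, and we set
\[
\hat q(u):=\frac{\Lambda}{\tau m}\sum_{j=1}^m\ip{u}{\hat\psi(s^j,a^j)}^2 .
\]

\paragraph{Gradient estimation} From a batch of $m$ expert trajectories, we form
\[
\hat\mu(s,a):=\frac{1}{\Lambda m}\sum_{i=1}^m\sum_{h=0}^{H-1}\gamma^h\mathbf 1\{(s^i_h,a^i_h)=(s,a)\},\qquad
\omega(s,a):=\pi(a|s)\sum_{a'}\hat\mu(s,a')-\hat\mu(s,a).
\]
The signed measure $\omega$ records how $\pi$ and the expert disagree on the states visited by the expert. We draw $M:=m+\SA B$ independent pairs $(s^j,a^j)$ from $|\omega|/\norm{\omega}_1$, run one rollout from each, and set
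\[
\hat g:=\frac{\Lambda\norm{\omega}_1}{M}\sum_{j=1}^M\operatorname{sign}(\omega(s^j,a^j))\,X_j,
\]
with $\hat g:=0$ if $\omega=0$. Given the batch, the mean of $\hat g$ is $\Lambda\ip{\omega}{\Psi^\pi}=-\Lambda\ip{\hat\mu}{\psi^\pi}$, while $g^\pi=-\Lambda\ip{\mu^{\pi^E}}{\psi^\pi}$ by Lemma~\ref{lem:pd}. The noise of the demonstrations thus enters through $\psi^\pi$, which also determines the curvature. The noise of the rollouts is multiplied by $\norm{\omega}_1$, which shrinks as $\pi$ approaches the expert.

\subsection{Algorithm summary}
Algorithm~\ref{alg} collects these steps. Each iteration has one policy evaluation, one reward step, and one policy step, so no forward problem is solved along the way. The algorithm never estimates $P$, and its estimates occupy $\Ocal(\SA k+k^2)$ numbers.

\begin{algorithm}[h]
\caption{Single-loop Newton IRL}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} step size $\eta$, number of iterations $T$, batch sizes $B$ and $m$, and $N=Tm$ demonstrations.
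\State Let $\pi^0$ be uniform and $w^0=0$. Split $\Dcal^E$ into $T$ batches of size $m$.
\For{$t=0,\dots,T-1$}
\State Compute $\hat Q$, $\hat q$, and $\hat g$ for the policy $\pi^t$, using batch $t$.
\State $w^{t+1}=w^t+u^t$, where $u^t$ minimizes $\ip{\hat g}{u}+100\,\hat q(u)$ over $u\in\eta(W-w^t)$.
\State $\pi^{t+1}(\cdot|s)\propto\exp(\hat Q_{w^{t+1}}(s,\cdot)/\tau)$.
\EndFor
\State \textbf{Output:} the reward $r_{\bar w}$ with $\bar w=w^T$.
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}
Section~\ref{sec:reward} proves the guarantee for the recovered reward, and Section~\ref{sec:policy} transfers it to the corresponding optimal policy. Section~\ref{sec:lower} gives the lower bounds.

\subsection{Reward convergence}\label{sec:reward}
Our only assumption is approximate realizability, as in \cite{Syed,Renard}. The number $\er$ enters the algorithm only through the batch size $m$.

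\begin{assumption}\label{asm:real}
We have $F(w^*)\le\er$.
\end{assumption}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let Assumption~\ref{asm:real} hold and $\eps,\delta\in(0,1]$. Set
\[
\eta=\frac{\tau}{40000\Lambda^2},\qquad T=\Big\lceil\frac2\eta\log\frac{4\Lambda}{\eps}\Big\rceil,\qquad \ell=\log\frac{k\SA T}{\delta\eps},
\]
and suppose that
\begin{equation}\label{eq:batch}
H\ge C\Lambda\ell,\qquad B\ge\frac{C\Lambda^5\ell}{\tau^2\eps},\qquad m\ge C\ell\Big(\frac{d\Lambda^3}{\eps}+\frac{\Lambda^4(\eps+\er)}{\tau\eps^2}\Big).
\end{equation}
Then, with probability at least $1-\delta$ over the demonstrations and the rollouts, the output of Algorithm~\ref{alg} satisfies
\[
J^*_{\bar w}-J^{\pi^E}_{\bar w}\le F(w^*)+\eps\le\er+\eps .
\]
For the smallest admissible $B$ and $m$, the number $N$ of demonstrations and the expected number $n$ of MDP samples are
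\[
N=\Ot\Big(\frac{d\Lambda^5}{\tau\eps}+\frac{\Lambda^6(\eps+\er)}{\tau^2\eps^2}\Big),\qquad
n=\Ot\Big(\frac{\SA\Lambda^8}{\tau^3\eps}+\frac{\Lambda^7\er}{\tau^2\eps^2}\Big).
\]
\end{theorem}

For fixed $\gamma$ and $\tau$, the sample count $\Ocal(\SA/\eps^2)$ of \cite{Renard} thus becomes $\Ot(\SA/\eps)$ when $\er\le\eps$. For larger $\er$, the term of order $1/\eps^2$ no longer carries the factor $\SA$.

The proof follows the reward error and the policy error
\[
\Gamma_t:=F(w^t)-F(w^*),\qquad \Ecal_t:=\frac1\tau\norm{A^{\pi^t}_{w^t}}^2_{\pi^t}.
\]
We fix the constants
\[
\rho:=\frac{\tau}{48\Lambda},\qquad\zeta:=\sqrt{\frac{\tau\eta\eps}{2000\Lambda}}\le\frac\rho8,\qquad\alpha:=\frac{\eps}{40(\eps+\er)} .
\]
Two lemmas are needed, both proved in Appendix~\ref{app:main}. The first shows that a noisy policy step contracts the advantage. It allows an arbitrary bounded error in $\hat Q$. This matters because the new policy depends on that error.

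\begin{lemma}[Policy step]\label{lem:policy}
Let $\pi$ be positive, $\norm{A^\pi_w}_\infty\le\rho$, and $\norm{\hat Q-Q^\pi_w}_\infty\le\zeta$. Then $\pi'\propto\exp(\hat Q/\tau)$ satisfies
\[
\norm{A^{\pi'}_w}_\infty\le\frac\rho2,\qquad\norm{A^{\pi'}_w}^2_{\pi'}\le\frac18\norm{A^\pi_w}_\pi^2+3\Lambda\zeta^2 .
\]
\end{lemma}

The second shows that the reward step gains a fixed fraction of $\Gamma_t$, although $F$ need not be strongly convex. Call iteration $t$ \emph{accurate} if its estimates satisfy (a)--(c) of Lemma~\ref{lem:est} for $\pi=\pi^t$.

\begin{lemma}[Reward step]\label{lem:reward}
If iteration $t$ is accurate and $\norm{A^{\pi^t}_{w^t}}_\infty\le\rho$, then
\[
\ip{g^{\pi^t}}{u^t}+24\,q^{\pi^t}(u^t)\le-\frac\eta2\Gamma_t+10\eta\,\Ecal_t+\frac{\eta\eps}5 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The policy $\pi^t$ is positive and independent of batch $t$. By Lemma~\ref{lem:est}, applied conditionally on the past, all $T$ iterations are accurate with probability at least $1-\delta$. We work on this event.

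We first show by induction that $\norm{A^{\pi^t}_{w^t}}_\infty\le\rho/2$. The uniform policy is optimal for the zero reward, so $A^{\pi^0}_{w^0}=0$. If the claim holds at $t$, then \eqref{eq:affine} gives $\norm{A^{\pi^t}_{w^{t+1}}}_\infty\le\rho/2+4\eta\Lambda\le\rho$. Lemma~\ref{lem:policy} with $w=w^{t+1}$ then gives the claim at $t+1$.

Next, let $\Ecal_t^+:=\norm{A^{\pi^t}_{w^{t+1}}}^2_{\pi^t}/\tau$. We have
\[
\Ecal_t^+\overset{(i)}\le2\Ecal_t+2q^{\pi^t}(u^t),\qquad
\Gamma_{t+1}\overset{(ii)}\le\Gamma_t+\ip{g^{\pi^t}}{u^t}+8\Ecal_t^+,\qquad
32\,\Ecal_{t+1}\overset{(iii)}\le4\Ecal_t^++\frac{\eta\eps}{20}.
\]
Here $(i)$ follows from \eqref{eq:affine}. Step $(ii)$ uses \eqref{eq:expand}, $D(\pi^t,w^t)\ge0$, and the bound $D(\pi^t,w^{t+1})\le8\Ecal_t^+$ of Lemma~\ref{lem:upper}. Step $(iii)$ uses Lemma~\ref{lem:policy} and $96\Lambda\zeta^2/\tau\le\eta\eps/20$. Hence $\Phi_t:=\Gamma_t+32\Ecal_t$ satisfies
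\begin{align*}
\Phi_{t+1}&\le\Gamma_t+24\Ecal_t+\ip{g^{\pi^t}}{u^t}+24q^{\pi^t}(u^t)+\frac{\eta\eps}{20}\\
&\overset{(iv)}\le\Big(1-\frac\eta2\Big)\Gamma_t+(24+10\eta)\Ecal_t+\frac{\eta\eps}4
\le\Big(1-\frac\eta2\Big)\Phi_t+\frac{\eta\eps}4,
\end{align*}
where $(iv)$ is Lemma~\ref{lem:reward}. Since $F$ is $2\Lambda$-Lipschitz for $\norm{\cdot}_1$, we have $\Phi_0=\Gamma_0\le2\Lambda$. Therefore
\[
\Gamma_T\le\Phi_T\le2\Lambda e^{-\eta T/2}+\eps/2\le\eps .
\]
Finally, an iteration runs $2(\SA B+m)$ rollouts, each using at most $\Lambda$ samples on average. So $N=Tm$ and $n\le2\Lambda T(\SA B+m)$, and the stated bounds follow with $d\le\SA$.
\end{proof}

\subsection{Policy convergence}\label{sec:policy}
To compare two policies at every state, the expert must visit every state. We use the same condition as \cite{Renard}.

\begin{assumption}\label{asm:cover}
We have $\vartheta^E:=\min_s\nu^{\pi^E}(s)>0$.
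\end{assumption}

\begin{corollary}\label{cor:policy}
Let Assumptions~\ref{asm:real} and~\ref{asm:cover} hold and $\eps,\delta\in(0,1]$. For fixed $\gamma,\tau,\vartheta^E$, Algorithm~\ref{alg} with $N=\Ot(d/\eps^2)$ and $n=\Ot(\SA/\eps^2)$ achieves, with probability at least $1-\delta$,
\[
\max_s\norm{\pi^E(\cdot|s)-\pi^*_{\bar w}(\cdot|s)}_{\rm TV}\le\eps+\sqrt{\frac{\er}{\tau\Lambda\vartheta^E}} .
\]
\end{corollary}
\begin{proof}
As in \cite{Renard}, Lemma~\ref{lem:pd} and Pinsker's inequality give
\[
F(\bar w)=\tau K(\pi^E\|\pi^*_{\bar w})\ge2\tau\Lambda\vartheta^E\max_s\norm{\pi^E(\cdot|s)-\pi^*_{\bar w}(\cdot|s)}^2_{\rm TV}.
\]
Since $F(0)\le\Lambda$, we may assume $\er\le\Lambda$. Apply Theorem~\ref{thm:main} with accuracy $\eps':=\min\{1,\er+2\tau\Lambda\vartheta^E\eps^2\}$. Then $F(\bar w)\le2\er+2\tau\Lambda\vartheta^E\eps^2$ and $(\eps'+\er)/\eps'^2=\Ocal(1/\eps^2)$.
\end{proof}

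Without Assumption~\ref{asm:cover}, Lemma~\ref{lem:change} and Pinsker's inequality still give $\norm{\mu^{\pi^E}-\mu^{\pi^*_{\bar w}}}_{\rm TV}\le\sqrt{F(\bar w)/(2\tau)}$.

\subsection{Lower bounds}\label{sec:lower}
We now allow any algorithm that reads $N$ demonstrations of any length and makes at most $n$ adaptive queries to the generative model in expectation. It is \emph{correct} on a family of instances if, on each of them, its output satisfies $F(\bar w)\le\er+\eps$ with probability at least $3/4$. All instances below satisfy Assumption~\ref{asm:real} and have $\gamma=1/2$ and $\tau=\norm{\phi}_\infty=1$. Rescaling them so that $\tau\log|\Acal|\le1$ changes only logarithmic factors. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
1) Let $d\ge1$, $\er=0$, and $0<\eps\le1/(96d^2)$. There is a family with $k=d$ and known dynamics on which every correct algorithm has $N\ge cd/\eps$.

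2) Let $|\Scal|\ge3$, let $|\Acal|$ be even, and let $\eps>0$ and $\er\ge0$ satisfy $\er+2\eps\le1/12$. There is a family with $k=1$ on which every correct algorithm has
\[
N+n\ge c\,\frac{\eps+\er}{\eps^2}\qquad\text{and}\qquad N+n\ge\frac{c}{\eps^2\log^2(\SA)}\cdot\frac{\SA}{\SA+N}.
\]
\end{theorem}

For fixed $\Scal$ and $\Acal$, the optimal total sample size is therefore of order $1/\eps+\er/\eps^2$, up to logarithms. The last inequality accounts for the factor $\SA$. If $\SA\le1/\eps$, an algorithm that uses $\Ot(1/\eps)$ demonstrations, as ours does for $k=1$ and $\er\le\eps$, needs $N+n=\widetilde\Omega(\SA/\eps)$. The proof of part 1) also shows that the exponent $2$ in Corollary~\ref{cor:policy} is optimal.

The algorithm of \cite{Renard} and the empirical min-max estimator see the demonstrations only through
\[
\hat\sigma^E:=\frac1N\sum_{i=1}^N\sum_{h=0}^{H-1}\gamma^h\phi(s^i_h,a^i_h).
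\]
This alone rules out a uniform fast rate.

\begin{proposition}\label{prop:barrier}
Let $\er=0$ and $0<\eps\le1/16$. Suppose that an algorithm uses $\Dcal^E$ only through $\hat\sigma^E$ and is correct on all realizable instances with three states, two actions, and $k=1$. Then $N\ge c/\eps^2$, however large $n$ is, and $n\ge c/\eps^2$, however large $N$ is. The first bound holds even if $P$ is given.
\end{proposition}

These bounds are consistent with the instance-dependent rate of \cite{SK}, because the curvature of the instances in part 2) and in Proposition~\ref{prop:barrier} tends to zero with $\eps$.

\section{Discussion and conclusion}
We determined, up to logarithms, how the sample complexity of entropy-regularized IRL with a generative model depends on the accuracy and on the realizability error. The rate $1/\eps+\er/\eps^2$ is attained with high probability by the last iterate of a model-free single-loop method. The gain comes from comparing the learner's and the expert's actions at the same states, which uses information that the feature expectation discards.

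The powers of $\Lambda$ and $1/\tau$ in Theorem~\ref{thm:main} are large, and we do not claim that they or the numerical constants are sharp. The improvement over \cite{Renard} therefore concerns small $\eps$ at fixed $\gamma$ and $\tau$. Our method also evaluates the policy at every state-action pair. It remains open whether this cost can be lowered in general when demonstrations are plentiful, and whether the same rate can be reached by a model-free method that has to explore.

\appendix
\section{Proof of main lemmas}\label{app:main}

\begin{lemma}[Accuracy of the estimators]\label{lem:est}
Take the parameters of Theorem~\ref{thm:main} with $C$ large enough. Fix a positive policy $\pi$, and write $g=g^\pi$, $q=q^\pi$, and $K=K(\pi^E\|\pi)$. With probability at least $1-\delta/T$, the following hold for all $w\in W$ and all $u$ with $\norm{u}_1\le2\eta$:
\begin{enumerate}
\item[(a)] $\norm{\hat Q_w-Q^\pi_w}_\infty\le\zeta$;
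\item[(b)] $q(u)\le4\hat q(u)+\eta\eps/2500$ and $\hat q(u)\le4q(u)+\eta\eps/2500$;
\item[(c)] $|\ip{\hat g-g}{u}|\le q(u)+\eta\alpha\tau K+\eta\eps/40$.
\end{enumerate}
\end{lemma}
\begin{proof}
The constants $c$ below do not depend on $C$. We use two forms of Bernstein's inequality \cite[Section~2.8]{Vershynin}. With probability at least $1-2e^{-x}$, an average of $p$ i.i.d.\ variables deviates from its mean by at most
\begin{enumerate}
\item[(B1)] $c(\sqrt{vx/p}+Rx/p)$, if they are bounded by $R$ and have second moment at most $v$;
\item[(B2)] $c\Lambda\sqrt{x/p}$, if $p\ge x$ and each is bounded in absolute value by $G+1$ for some $G\sim\operatorname{Geom}(1-\gamma)$.
\end{enumerate}
Form (B2) applies because $\Pr(G+1>y)\le e^{1-y/\Lambda}$, so the subexponential norm is at most $c\Lambda$.

Let $f_u:=\ip{u}{\psi^\pi}$. This function depends linearly on $r_u$, so the set $\{f_u:\norm{u}_1\le2\eta\}$ lies in a space of dimension at most $d$. Also $\norm{f_u}_\infty\le4\eta\Lambda$. Put $\iota:=10^{-6}\eta\eps/\Lambda$. By the volume bound, the set contains an $\iota$-net for $\norm{\cdot}_\infty$ of size at most $(1+8\eta\Lambda/\iota)^d\le e^{2d\ell}$, where we used $e^\ell\ge8\cdot10^4\Lambda^2/\eps$. We will apply (B1) twice at each net point with $x=4d\ell$, and at most $5k\SA$ other deviation bounds with $x=2\ell$. The total failure probability is at most $4e^{-2d\ell}+10k\SA e^{-2\ell}\le\delta/T$.

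\emph{Part (a).} By (B2) and \eqref{eq:batch}, all entries of $\hat\Psi-\Psi^\pi$ and $\hat Q_0-Q_0^\pi$ have absolute value at most $c\Lambda\sqrt{\ell/B}\le\zeta/2$. This gives (a), and also $\norm{\hat\psi-\psi^\pi}_\infty\le\zeta$.

\emph{Part (b).} Define $\tilde q$ as $\hat q$, with $\psi^\pi$ in place of $\hat\psi$. Then $\tilde q(u)$ is an average of $m$ nonnegative variables with mean $q(u)$, bounded by $16\eta^2\Lambda^3/\tau\le\eta\Lambda$. Their second moment is at most $\eta\Lambda q(u)$. On the net, (B1) gives $|\tilde q-q|\le q/2+c\eta\Lambda d\ell/m$. Moving $f_u$ to a nearest net point changes $q$ and $\tilde q$ by at most $8\eta\Lambda^2\iota/\tau\le\iota$. Hence, for all $u$,
\[
|\tilde q(u)-q(u)|\le q(u)/2+10^{-5}\eta\eps .
\]
The triangle inequality gives $(\sqrt{\hat q(u)}-\sqrt{\tilde q(u)})^2\le4\eta^2\zeta^2\Lambda/\tau\le10^{-6}\eta\eps$. So each of $\hat q(u)$ and $\tilde q(u)$ is at most twice the other plus $2\cdot10^{-6}\eta\eps$, and (b) follows.

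\emph{Part (c).} Write $\mu^E=\mu^{\pi^E}$, $\bar\mu=\E\hat\mu$, and $\tilde g=-\Lambda\ip{\hat\mu}{\psi^\pi}$. Then $\bar\mu\le\mu^E$ and $\norm{\mu^E-\bar\mu}_1=\gamma^H$. Let $\Gcal:=\{(s,a):\mu^E(s,a)\le4\mu^\pi(s,a)\}$. Outside $\Gcal$ we have $\mu^E\le4(\sqrt{\mu^E}-\sqrt{\mu^\pi})^2$, so $\mu^E(\Gcal^c)\le4K$ by Lemma~\ref{lem:change}. By Lemma~\ref{lem:pd},
\[
\ip{g-\hat g}{u}=\underbrace{\Lambda\ip{\hat\mu-\bar\mu}{f_u\mathbf 1_\Gcal}}_{I_1}+\underbrace{\Lambda\ip{\hat\mu-\bar\mu}{f_u\mathbf 1_{\Gcal^c}}}_{I_2}+\underbrace{\Lambda\ip{\bar\mu-\mu^E}{f_u}}_{I_3}+\underbrace{\ip{\tilde g-\hat g}{u}}_{I_4}.
\]
For a fixed $f$, the quantity $\Lambda\ip{\hat\mu}{f}$ averages $m$ independent copies of $\sum_{h<H}\gamma^hf(s_h,a_h)$. This sum is bounded by $\Lambda\norm{f}_\infty$, and by Cauchy--Schwarz its second moment is at most $\Lambda\norm{f}^2_{\pi^E}$. Thus (B1) gives
\begin{equation}\label{eq:bern}
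\Lambda|\ip{\hat\mu-\bar\mu}{f}|\le c\big(\norm{f}_{\pi^E}\sqrt{\Lambda x/m}+\Lambda\norm{f}_\infty x/m\big).
\end{equation}

For $I_1$, the definition of $\Gcal$ gives $\norm{f_u\mathbf 1_\Gcal}^2_{\pi^E}\le4\tau q(u)$. On the net, \eqref{eq:bern}, Young's inequality, and $\eta\Lambda\le\tau$ yield
\[
|I_1|\le q(u)+c\tau\Lambda d\ell/m\le q(u)+c\eta\eps/C .
\]
Passing to a general $u$ costs at most $2\Lambda\iota+\iota$. Hence $|I_1|\le q(u)+\eta\eps/80$ for all $u$.

For $I_2$, apply \eqref{eq:bern} to the $k$ coordinates $f$ of $\psi^\pi\mathbf 1_{\Gcal^c}$. They satisfy $\norm{f}_\infty\le2\Lambda$ and $\norm{f}^2_{\pi^E}\le16\Lambda^3K$. H\"older's inequality then bounds $I_2$, and also $I_3$:
\[
|I_2|\le c\eta\Lambda^2\big(\sqrt{K\ell/m}+\ell/m\big),\qquad|I_3|\le4\eta\Lambda^2\gamma^H .
\]

For $I_4$, condition on the batch and apply (B2) to each coordinate. This gives $|I_4|\le c\eta\Lambda^2\norm{\omega}_1\sqrt{\ell/M}$. Each entry of $\hat\mu$ averages $m$ variables in $[0,1]$, so $\E\norm{\hat\mu-\bar\mu}_1\le\sum_{s,a}\sqrt{\bar\mu(s,a)/m}\le\sqrt{\SA/m}$. Replacing one trajectory changes $\norm{\hat\mu-\bar\mu}_1$ by at most $2/m$. By McDiarmid's inequality, this norm exceeds its mean by more than $\sqrt{2x/m}$ with probability at most $e^{-x}$. With Pinsker's inequality, we obtain
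\[
\norm{\omega}_1\le\E_{s\sim\nu^{\pi^E}}\norm{\pi(\cdot|s)-\pi^E(\cdot|s)}_1+2\norm{\hat\mu-\mu^E}_1\le\sqrt{2K}+c\sqrt{\SA\ell/m}+2\gamma^H .
\]
Since $M\ge m\ge\ell$ and $M\ge\SA B$, it follows that
\begin{align*}
|I_2|+|I_3|+|I_4|&\le c\eta\Lambda^2\Big(\sqrt{\frac{K\ell}m}+\frac\ell m+\frac{\ell}{\sqrt{mB}}+\gamma^H\Big)\\
&\le\eta\alpha\tau K+c\eta\Big(\frac{\Lambda^4\ell}{\alpha\tau m}+\frac{\Lambda^2\ell}{m}+\frac{\Lambda^2\ell}{\sqrt{mB}}+\Lambda^2\gamma^H\Big).
\end{align*}
By \eqref{eq:batch}, each term in the last bracket is at most $40\eps/C$. This proves (c) for large $C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:policy}]
Write $A=A^\pi_w$, $\xi=\hat Q-Q^\pi_w$, and $z(s):=\E_{a\sim\pi(\cdot|s)}A(s,a)^2+\zeta^2$. Then $\zeta^2\le z\le\frac32\rho^2$. The function $y:=(A+\Cen_\pi\xi)/\tau$ is centered under $\pi$ and satisfies $|y|\le1$. We have $\pi'=\pi e^y/Z$ with $Z(s)=\E_{a\sim\pi(\cdot|s)}e^{y(s,a)}$. Since $e^y\le1+y+y^2$, at every state
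\begin{equation}\label{eq:klstep}
\KL(\pi(\cdot|s)\|\pi'(\cdot|s))=\log Z(s)\le\E_{a\sim\pi(\cdot|s)}y(s,a)^2\le2z(s)/\tau^2 .
\end{equation}
By Lemma~\ref{lem:pd}, $U:=V^{\pi'}_w-V^\pi_w$ solves $U=b+\gamma P_{\pi'}U$ with
\[
b(s)=\E_{a\sim\pi'(\cdot|s)}\big[A-\tau y+\tau\log Z\big]=\tau\log Z(s)-\ip{\pi'(\cdot|s)-\pi(\cdot|s)}{\xi(s,\cdot)} .
\]
Pinsker's inequality and \eqref{eq:klstep} give $|b|\le2z/\tau+2\zeta\sqrt z/\tau\le4z/\tau$. Therefore $\norm{U}_\infty\le6\Lambda\rho^2/\tau=\rho/8$.

Since $\tau\log\pi'-\hat Q$ depends only on the state,
\[
A^{\pi'}_w=\Cen_{\pi'}(Q^{\pi'}_w-\hat Q)=\Cen_{\pi'}(\gamma PU-\xi).
\]
This gives $\norm{A^{\pi'}_w}_\infty\le2(\rho/8+\zeta)\le\rho/2$. By Lemma~\ref{lem:var}, it also gives
\[
\norm{A^{\pi'}_w}^2_{\pi'}\le4\norm{U}_\infty\Lambda\E_{\nu^{\pi'}}|b|+2\Lambda\zeta^2\le\frac{2\rho}{\tau}\Lambda\E_{\nu^{\pi'}}z+2\Lambda\zeta^2 .
\]
By \eqref{eq:klstep}, $K(\pi\|\pi')\le2\Lambda\E_{\nu^\pi}z/\tau^2$. Lemma~\ref{lem:change} then yields
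\[
\E_{\nu^{\pi'}}z\le(2+6\Lambda\rho^2/\tau^2)\,\E_{\nu^\pi}z\le3\E_{\nu^\pi}z .
\]
The second claim follows from $6\rho/\tau\le1/8$ and $\Lambda\E_{\nu^\pi}z=\norm{A}_\pi^2+\Lambda\zeta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reward}]
Write $g=g^{\pi^t}$, $q=q^{\pi^t}$, $K=K(\pi^E\|\pi^t)$, and $D^*=D(\pi^t,w^*)$. Let $e_1:=\eta\eps/2500$ and $e_2:=\eta\alpha\tau K+\eta\eps/40$. The step $u^*:=\eta(w^*-w^t)$ is feasible, so
\begin{align}
\ip{g}{u^t}+24q(u^t)&\overset{(i)}\le\ip{\hat g}{u^t}+100\hat q(u^t)+25e_1+e_2\notag\\
&\overset{(ii)}\le\ip{\hat g}{u^*}+100\hat q(u^*)+25e_1+e_2\notag\\
&\overset{(iii)}\le\ip{g}{u^*}+401q(u^*)+125e_1+2e_2.\label{eq:compare}
\end{align}
Steps $(i)$ and $(iii)$ use parts (b) and (c) of Lemma~\ref{lem:est}, and $(ii)$ uses the definition of $u^t$.

By \eqref{eq:expand} and Lemma~\ref{lem:upper},
\[
\ip{g}{u^*}=\eta\big(-\Gamma_t-D^*+D(\pi^t,w^t)\big)\le-\eta\Gamma_t-\eta D^*+8\eta\Ecal_t .
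\]
By \eqref{eq:affine}, Lemma~\ref{lem:global}, and the choice of $\eta$,
\[
401q(u^*)=\frac{401\eta^2}{\tau}\norm{A^{\pi^t}_{w^*}-A^{\pi^t}_{w^t}}^2_{\pi^t}\le401\eta^2\Big(\frac{80\Lambda}{\tau}D^*+2\Ecal_t\Big)\le\eta D^*+\eta\Ecal_t .
\]
Finally, Lemma~\ref{lem:upper} gives $\tau K\le2(\er+\Gamma_t+8\Ecal_t)$. Since $\alpha\le1/40$ and $\alpha\er\le\eps/40$,
\[
125e_1+2e_2\le\frac{\eta\eps}{10}+4\eta\alpha(\er+\Gamma_t+8\Ecal_t)\le\frac{\eta\eps}5+\frac\eta{10}(\Gamma_t+8\Ecal_t).
\]
Insert these three bounds into \eqref{eq:compare}. The terms in $D^*$ cancel, and the claim follows.
\end{proof}

\section{Supporting lemmas}
In this section, $\pi$ is a positive policy and $\pi'$ is any policy. The first lemma is the soft performance difference identity \cite{Lan}.

\begin{lemma}\label{lem:pd}
The difference $U=V^{\pi'}_w-V^\pi_w$ solves $U=b+\gamma P_{\pi'}U$, where
\[
b(s)=\E_{a\sim\pi'(\cdot|s)}A^\pi_w(s,a)-\tau\KL(\pi'(\cdot|s)\|\pi(\cdot|s)).
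\]
Consequently,
\begin{equation}\label{eq:pd}
J^{\pi'}_w-J^\pi_w=\Lambda\ip{\mu^{\pi'}}{A^\pi_w}-\tau K(\pi'\|\pi).
\end{equation}
In particular, $F(w)=\tau K(\pi^E\|\pi^*_w)$ and $g^\pi=-\Lambda\ip{\mu^{\pi^E}}{\psi^\pi}$.
\end{lemma}
\begin{proof}
We have $b+V^\pi_w=\E_{a\sim\pi'}[Q^\pi_w-\tau\log\pi']$ and $V^{\pi'}_w=\E_{a\sim\pi'}[Q^{\pi'}_w-\tau\log\pi']$. Subtracting and using $Q^{\pi'}_w-Q^\pi_w=\gamma PU$ gives the equation for $U$. Averaging $U=\sum_h\gamma^hP_{\pi'}^hb$ over $\nu_0$ gives \eqref{eq:pd}. Now take $\pi'=\pi^E$. Setting $\pi=\pi^*_w$ gives the formula for $F$, and comparing the coefficients of $w$ for a fixed $\pi$ gives the formula for $g^\pi$.
\end{proof}

The next lemma uses the standard Hellinger change of measure, see for instance \cite{Foster}.

\begin{lemma}\label{lem:change}
We have $\KL(\mu^{\pi'}\|\mu^\pi)\le K(\pi'\|\pi)$. With $\underline K:=\min\{K(\pi'\|\pi),K(\pi\|\pi')\}$, we also have, for every $f\ge0$,
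\[
\sum_{s,a}\big(\sqrt{\mu^{\pi'}}-\sqrt{\mu^\pi}\big)^2\le\underline K,\qquad\E_{\mu^{\pi'}}f\le2\E_{\mu^\pi}f+2\norm{f}_\infty\underline K .
\]
\end{lemma}
\begin{proof}
Stop a trajectory at an independent time $G\sim\operatorname{Geom}(1-\gamma)$. By the chain rule, the divergence between its laws under $\pi'$ and $\pi$ is $K(\pi'\|\pi)$. The last pair is distributed as the occupancy measure, so data processing gives the first claim. The same argument applies with the two policies exchanged. The other claims follow from $\sum(\sqrt p-\sqrt{p'})^2\le\KL(p\|p')$ and $p'\le2p+2(\sqrt p-\sqrt{p'})^2$.
\end{proof}

The following is a total variance bound in the style of \cite{Azar}.

\begin{lemma}\label{lem:var}
If $U=b+\gamma P_\pi U$, then $\norm{\Cen_\pi(\gamma PU)}^2_\pi\le2\norm{U}_\infty\Lambda\E_{\nu^\pi}|b|$.
\end{lemma}
\begin{proof}
At each state, $\gamma PU$ has mean $U-b$ under $\pi$. By Jensen's inequality, its variance is at most
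\[
\gamma P_\pi(U^2)-(U-b)^2\le\gamma P_\pi(U^2)-U^2+2Ub .
\]
Apply $\Lambda\E_{\nu^\pi}$ and use the telescoping identity $\Lambda\E_{\nu^\pi}[\gamma P_\pi(U^2)-U^2]=-\E_{\nu_0}U^2\le0$.
\end{proof}

The last two lemmas compare the suboptimality of $\pi$ with its advantage under its \emph{own} occupancy measure. They take the place of a distribution mismatch coefficient and of strong convexity, respectively.

\begin{lemma}\label{lem:upper}
If $\norm{A^\pi_w}_\infty\le\rho$, then
\[
D(\pi,w)\le\frac8\tau\norm{A^\pi_w}^2_\pi,\qquad\tau K(\pi^E\|\pi)\le2F(w)+\frac{16}\tau\norm{A^\pi_w}_\pi^2 .
\]
\end{lemma}
\begin{proof}
Write $A=A^\pi_w$, $v(s)=\E_{a\sim\pi(\cdot|s)}A(s,a)^2\le\rho^2$, and $K=K(\pi'\|\pi)$. At each state, the Gibbs variational inequality gives
\[
\E_{a\sim\pi'}A\le\frac\tau4\KL(\pi'\|\pi)+\frac\tau4\log\E_{a\sim\pi}e^{4A/\tau}\le\frac\tau4\KL(\pi'\|\pi)+\frac4\tau v,
\]
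where we used $\E_{a\sim\pi}A=0$ and $e^y\le1+y+y^2$ for $|y|\le1$. Applying $\Lambda\E_{\nu^{\pi'}}$ and Lemma~\ref{lem:change},
\[
\Lambda\ip{\mu^{\pi'}}{A}\le\frac\tau4K+\frac8\tau\norm{A}_\pi^2+\frac{8\Lambda\rho^2}{\tau}K\le\frac\tau2K+\frac8\tau\norm{A}^2_\pi .
\]
With \eqref{eq:pd}, we get $J^{\pi'}_w-J^\pi_w+\frac\tau2K\le\frac8\tau\norm{A}^2_\pi$. Taking $\pi'=\pi^*_w$ proves the first claim. Taking $\pi'=\pi^E$ and using $J^\pi_w-J^{\pi^E}_w\le F(w)$ proves the second.
\end{proof}

\begin{lemma}\label{lem:global}
If $\norm{A^\pi_w}_\infty\le\rho$ for some $w\in W$, then $\norm{A^\pi_{w'}}^2_\pi\le40\Lambda\,D(\pi,w')$ for every $w'\in W$.
\end{lemma}
\begin{proof}
Let $U:=V^*_{w'}-V^\pi_{w'}\ge0$, $y:=\log(\pi^*_{w'}/\pi)$, and $D:=D(\pi,w')$. Apply Lemma~\ref{lem:pd} with $(\pi,\pi^*_{w'})$ in place of $(\pi',\pi)$. It gives $U=b+\gamma P_\pi U$, where
\[
b(s)=\tau\KL(\pi(\cdot|s)\|\pi^*_{w'}(\cdot|s))=\tau\E_{a\sim\pi(\cdot|s)}[e^y-1-y],\qquad\Lambda\E_{\nu^\pi}b=D .
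\]
The same lemma gives $0\le V^*_w-V^\pi_w\le\Lambda\rho$. Replacing $w$ by $w'$ moves each value function by at most $2\Lambda$ and the advantage by at most $4\Lambda$. So $\norm{U}_\infty$ and $\norm{A^\pi_{w'}}_\infty$ are both at most $\frac92\Lambda$. Moreover,
\[
\tau y=Q^*_{w'}-V^*_{w'}-\tau\log\pi=A^\pi_{w'}+\gamma PU-U .
\]
As $U\ge0$, this implies $\tau|y|\le9\Lambda$.

Every real $y$ satisfies $y^2\le(2+|y|)(e^y-1-y)$. This is clear for $y\ge0$. For $y=-x<0$, it says that $(2+x)e^{-x}-2+x\ge0$, and this function vanishes at $0$ and is nondecreasing. Hence $\norm{\tau y}_\pi^2\le(2\tau+9\Lambda)D\le11\Lambda D$. Finally, $A^\pi_{w'}=\Cen_\pi(\tau y)-\Cen_\pi(\gamma PU)$, so Lemma~\ref{lem:var} gives
\[
\norm{A^\pi_{w'}}_\pi^2\le22\Lambda D+4\norm{U}_\infty D\le40\Lambda D .\qedhere
\]
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}
We use the methods of Le Cam and Assouad \cite{Tsybakov}. All instances have the following form. There are two absorbing states $y\in\{\pm1\}$, and $\nu_0$ is uniform on the other states, which we call decision states. Actions are pairs $(j,a)$ with $j\in\{1,\dots,|\Acal|/2\}$ and $a\in\{\pm1\}$. A \emph{context} is a pair $x=(s,j)$ with $s$ a decision state, and $\Xcal$ is the set of contexts. Playing $(j,a)$ at $s$ leads to an absorbing state $y$ with mean $p(x,a)$. At the absorbing states, the features do not depend on the action and the expert is uniform, hence optimal there.

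The \emph{terminal feature} equals $y$ at the absorbing state $y$ and $0$ elsewhere. For this feature, $\gamma\Lambda=1$ gives
\begin{equation}\label{eq:opt}
\pi^*_w(j,a|s)\propto\exp\big(w\,p(x,a)\big).
\end{equation}
Let $\mathsf B(\beta)$ be the law on $\{\pm1\}$ proportional to $e^{\beta a}$, which has mean $\tanh\beta$, and put
\[
\kl(\beta,\beta'):=\KL(\mathsf B(\beta)\|\mathsf B(\beta'))=\int_\beta^{\beta'}(\tanh t-\tanh\beta)\,dt .
\]
This function is decreasing in $\beta'$ for $\beta'\le\beta$. On $[-\frac12,\frac12]$ we have $\frac23\le\tanh'\le1$, so there $(\beta-\beta')^2/3\le\kl(\beta,\beta')\le(\beta-\beta')^2/2$. Also, two laws on $\{\pm1\}$ with means $p$ and $p'$ satisfy
\begin{equation}\label{eq:chi}
\KL\le\chi^2=(p-p')^2/(1-p'^2).
\end{equation}

We will use the following reduction. Suppose that correctness forces $\theta\bar w>0$ for a hidden sign $\theta$. Stop the algorithm if it tries to exceed $20n$ queries. By Markov's inequality, it still finds $\theta$ with probability at least $0.7$. By Pinsker's inequality, the laws $\mathbb P_\pm$ of its observations under $\theta=\pm1$ satisfy
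\begin{equation}\label{eq:test}
\KL(\mathbb P_+\|\mathbb P_-)\ge2\cdot0.4^2=0.32 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part 1).} Take $d$ decision states, two actions, and $p=0$. Let $\phi(s,a)$ be $a$ times the $s$-th unit vector at a decision state, and $0$ elsewhere. Let $\beta=\sqrt{24\eps}\le1/(2d)$. For $v\in\{\pm1\}^d$, let the expert be optimal for $\beta v\in W$. By Lemma~\ref{lem:pd},
\[
F(w)=\frac1d\sum_s\kl(\beta v_s,w_s)\ge\frac{8\eps}{d}\,\big|\{s:v_sw_s\le0\}\big| .
\]
A correct algorithm therefore gets an expected fraction of at most $\frac18+\frac14=\frac38$ of the signs wrong. For uniform $v$, this fraction is at least $(1-t)/2$, where $t$ is the largest total variation distance between the observations for two vectors that differ in one coordinate. So $t\ge1/4$. Queries carry no information, and Pinsker's inequality gives $2t^2\le(N/d)\kl(\beta,-\beta)\le2\beta^2N/d$. Hence $N\ge d/(384\eps)$.

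For $d=1$, the two experts have $\vartheta^E=1/4$ and are at total variation distance $\tanh\beta$. Telling them apart takes $N\ge c/\beta^2$ demonstrations. This proves the remark about Corollary~\ref{cor:policy}.

\emph{Part 2).} Use the terminal feature. Since $\kl(\frac12,0)\ge\frac1{12}$, continuity gives $0<\kappa\le\beta\le\frac12$ with
\[
\kl(\beta,0)=\er+2\eps,\qquad\kl(\beta,\kappa)=\er .
\]
Then $\beta^2\ge2(\er+2\eps)$ and $2\eps=\int_0^\kappa(\tanh\beta-\tanh t)\,dt\ge\beta\kappa/3$. Thus
\begin{equation}\label{eq:kappa}
\beta\kappa\le6\eps,\qquad\kappa^2\le\frac{18\eps^2}{\er+2\eps}.
\end{equation}
For $\theta\in\{\pm1\}$ and $v\in\{\pm1\}^\Xcal$, let $p(x,a)=\theta v_x\kappa a$. At a decision state, the expert draws $j$ uniformly and then $a\sim\mathsf B(\beta v_x)$. By \eqref{eq:opt}, the policy $\pi^*_w$ draws $j$ uniformly and then $a\sim\mathsf B(w\theta v_x\kappa)$. Hence $F(w)=\kl(\beta,w\theta\kappa)$. In particular $F(\theta)=\er$, while $F(w)\ge\er+2\eps$ if $\theta w\le0$. So \eqref{eq:test} holds, also when $v$ is drawn uniformly at random, as we now assume.

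First reveal the contexts and signs $(x_i,a_i)_{i\le N}$ of the expert's initial actions, together with the internal randomness of the algorithm. Their law does not depend on $\theta$. Treat the $N$ subsequent expert transitions as additional queries. There are then at most $N+20n$ informative queries, and everything else carries no information. Put $\lambda_x:=\beta\sum_{i:x_i=x}a_i$. Let $\lambda'_x$ be $\operatorname{artanh}(\kappa)$ times the sum of $ay$ over the previous queries at context $x$. Given $\theta$ and the past, Bayes' rule shows that $v_x\sim\mathsf B(\lambda_x+\theta\lambda'_x)$. The answer to a query $(x,a)$ therefore has conditional mean
\[
\theta\kappa a\tanh(\lambda_x+\theta\lambda'_x)=\kappa a\tanh(\theta\lambda_x+\lambda'_x).
\]
The means for $\theta=\pm1$ lie in $[-\frac12,\frac12]$ and differ by at most $2\kappa\min\{1,|\lambda_x|\}$. By \eqref{eq:chi}, \eqref{eq:test}, and the chain rule,
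\begin{equation}\label{eq:info}
0.32\le6\kappa^2(N+20n)\,\E\min\big\{1,\max_x\lambda_x^2\big\}.
\end{equation}
Bounding the minimum by $1$ and using \eqref{eq:kappa} proves the first inequality.

For the second, let $\bar N:=N/|\Xcal|$. Given $v$, the variable $\lambda_x/\beta$ is a sum of $N$ independent terms in $[-1,1]$. Its mean is at most $\beta\bar N$ in absolute value, and its variance is at most $\bar N$. By (B1), a union bound over $x$, and integration of the tail, the largest squared deviation of these sums from their means has expectation at most $c(1+\bar N)\log^2(2|\Xcal|)$. Hence
\begin{align*}
\E\min\big\{1,\max_x\lambda_x^2\big\}&\le\min\{1,2(\beta^2\bar N)^2\}+c\beta^2(1+\bar N)\log^2(2|\Xcal|)\\
&\le c\beta^2(1+\bar N)\log^2(2|\Xcal|),
\end{align*}
where we used $\min\{1,2t^2\}\le2t$ for $t\ge0$. Insert this into \eqref{eq:info}, and use $\beta\kappa\le6\eps$ and $\SA/6\le|\Xcal|\le\SA/2$.
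\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Take one decision state, two actions, and the terminal feature. Let $\beta=2\sqrt\eps\le\frac12$ and $p(a)=\beta a+p_0$, where $|p_0|\le\frac14$. Let the expert be optimal for $w=\theta\in\{\pm1\}$. By \eqref{eq:opt}, $F(w)=\kl(\beta,w\theta\beta)$, which is at least $\beta^2/3>\eps$ if $\theta w\le0$. So \eqref{eq:test} applies. The statistic $\hat\sigma^E$ is a function of the absorbing states $y_1,\dots,y_N$ reached by the expert. These are independent with mean $\theta\beta\tanh\beta+p_0$, and $\beta\tanh\beta\le4\eps\le\frac14$.

First let $p_0=0$. Then $P$ does not depend on $\theta$, and the means of $y_i$ under the two signs differ by at most $8\eps$. By \eqref{eq:chi}, $\KL(\mathbb P_+\|\mathbb P_-)\le cN\eps^2$, which proves the bound on $N$.

Next let $p_0=-\theta\beta\tanh\beta$. Then each $y_i$ has mean zero, so the law of $\hat\sigma^E$ does not depend on $\theta$. The means of the answer to any informative query lie in $[-\frac34,\frac34]$ and differ by at most $8\eps$. By \eqref{eq:chi} and the chain rule, $\KL(\mathbb P_+\|\mathbb P_-)\le cn\eps^2$, which proves the bound on $n$.
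\end{proof}

\end{document}
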